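# Kesten and Stigum Cannot Look Back: Sharp Thresholds for Community Detection in Temporal Event Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms for temporal graphs keep a small state at each node and update it when two nodes interact. The number of interactions they need to find communities has been open, even for two planted communities. We determine it, including the leading constant. Let $n$ nodes interact at relative rates $1+\lambda$ within and $1-\lambda$ across communities, and let each node store $n^{o(1)}$ bits. The threshold for beating a random guess is $\lambda^{-2}\log n$ interactions per node. The threshold for exact recovery is $(\lambda^{-2}+I^{-1})\log n$, where $I=1-\sqrt{1-\lambda^2}$. Between the two, we find the optimal error exponent. Our lower bounds allow arbitrary updates, node identifiers, timestamps and a small shared memory. They are matched by a message passing scheme that uses $O(\log n\log\log n)$ bits per node and depends on the data only through its event graph.

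## 1 Motivation

Gossip algorithms, population protocols and the memory modules of temporal graph networks process data in the same way. They read a stream of contacts once, and each contact updates the states of its two endpoints. If $u$ meets $v$ and later $v$ meets $w$, then $w$ can learn about $u$, but $u$ learns nothing about $w$. An offline algorithm can use both contacts in both directions.

Community detection is a natural task on which to measure the statistical cost of this restriction, because its offline limits are known exactly. Mallmann-Trenn, Musco and Musco [14] studied the basic online model, in which nodes of the same community meet more often. They showed that polylogarithmically many contacts per node suffice. The optimal number has remained unknown.

In seeking a protocol without timestamps, we follow an idea that Heeg, Sauer, Mutzel and Scholtes [10] developed for temporal graph isomorphism. They identify a temporal graph with its time-respecting paths, encode these in a static event graph, and discard the values of the timestamps. For our lower bounds, we pull a classifier back through the state updates. For our upper bound, we pass messages that depend on the data only through the event graph. Our contributions are:

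- We show that with $B\ge\log_2 n$ bits per node and $t$ contacts per node, the squared correlation with the communities is at most $Be^{\lambda^2t}/n$, up to logarithmic factors.
- For $B=n^{o(1)}$, we show that the error exponent stays at zero until time $\lambda^{-2}\log n$ and then grows no faster than it does offline. The lost time is never made up.
- We give an anonymous protocol without timestamps that matches both bounds. The values of the timestamps therefore do not affect either threshold.

## 2 Related Work

In the static block model with two communities, weak recovery is possible exactly above the Kesten–Stigum threshold [12, 15, 16]. The threshold for exact recovery is also known [1]. These results give the algorithm the whole graph.

In the distributed setting, Becchetti et al. showed that averaging reveals communities, first with synchronous rounds [5] and then with asynchronous contacts [4]. The work closest to ours is [14]. It adapts Oja's algorithm to population protocols [3] and obtains exact recovery in our model with polylogarithmically many contacts per node. Casteigts et al. [7] found sharp thresholds of order $\log n$ for temporal reachability. Reachability alone cannot explain a cost that diverges as $\lambda\to0$.

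Wu et al. [20] study a block model of bounded degree in which nodes arrive one at a time. They prove that local streaming algorithms fail without side information. They ask what a bounded global memory adds, and answer this for Lipschitz summary statistics. Theorem 1 answers the corresponding question for contact streams, with no regularity assumption. Logarithmic overheads are also known for online SGD [6], where they concern one particular algorithm. Expressivity results for temporal graph networks [10, 19] describe which inputs can be distinguished and do not address sample size.

We use several known tools. The factor $\lambda^2$ per hop is familiar from broadcasting on trees [8]. The lower bounds use Hoeffding's decomposition, Maurey's sampling argument [17], a quadratic offset as in [13], and a Doob transform. The protocol uses ratios as in push-sum [11], a leaderless clock in the spirit of [2], comparisons that cancel a common mean as in [4, 5], and a final majority vote as in [1, 14].

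To our knowledge, neither sharp threshold was known in this model, nor was any lower bound of order $\lambda^{-2}\log n$ for general protocols.

## 3 Preliminaries

Fix $\lambda\in(0,1)$ and let $n$ be even and large. Put $\varepsilon=2/n$ and $I=1-\sqrt{1-\lambda^2}$. Logarithms are natural unless a base is shown, and *whp* means with probability tending to one. Implicit constants may depend on $\lambda$ and other fixed parameters, but not on $n$ or the protocol.

**Definition 1 (Planted contact sequence).** The labels $\sigma\in\{\pm1\}^n$ are uniform subject to $\sum_v\sigma_v=0$. Given $\sigma$, each step independently draws an ordered pair $(u,v)$ with $u\ne v$, with probability
$$\frac{1+\lambda\sigma_u\sigma_v}{n(n-1-\lambda)}.$$
After $S$ steps, the *time* is $t=\varepsilon S$.

This is the weighted communication model of [14]. Each node takes part in a step with probability $\varepsilon$, so $t$ is the expected number of contacts per node. Given that $u$ takes part, its role is uniform and independent of its partner. The law of the partner is within $O(1/n)$ in total variation of $v\mapsto(1+\lambda\sigma_u\sigma_v)/n$. Every ordered pair has probability at most $3/n^2$.

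**Definition 2 (Event graph).** A *time-respecting path* is a walk that traverses contacts in increasing order of their steps. The *event graph* has a vertex for each contact, with an arc from $e$ to $e'$ if they share an endpoint and $e$ is earlier. Its *augmented* version also contains the original nodes, each joined to its contacts.

This is the construction of [10] for undirected contacts and unbounded waiting time.

**Definition 3 (Protocol).** A *$B$-bit protocol* has a $B$-bit state at every node and one shared $B$-bit register. At a contact $(u,v)$, it replaces the two states and the register by arbitrary functions of their old values, of $u$ and $v$, and of the step number. After $S$ steps, node $v$ outputs $\hat\sigma_v\in\{\pm1\}$ as a function of its name, its state and the register. The initial values and all functions may be random, independently of labels and contacts.

The protocol is *timestamp-free* if it uses no register, names or step numbers, the initial states are i.i.d., and both endpoints always apply the same deterministic map to their own and their partner's state.

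In a timestamp-free protocol, contacts without a common endpoint commute. Its output is thus determined by the augmented event graph and the initial states.

We measure performance by
$$\mathrm{ov}=\frac1n\Big|\sum_v\sigma_v\hat\sigma_v\Big|,\qquad \mathrm{err}=\frac n2(1-\mathrm{ov}).$$
Here $\mathrm{err}$ counts the misclassified nodes, up to exchanging the two communities. *Weak recovery* means that whp $\mathrm{ov}$ exceeds a positive constant. *Exact recovery* means that whp $\mathrm{err}=0$.

## 4 Limits of Learning in Event Graphs

The following observation suggests where the threshold lies. It holds by induction on the steps.

**Observation 1.** Suppose each endpoint $u$ of a contact with partner $v$ updates $x_u\leftarrow x_u+\alpha x_v$. Then the final value at a node is a sum over the time-respecting paths ending there. A path of length $j$ contributes $\alpha^j$ times the initial value at its start.

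Heuristically, about $t^j/j!$ paths of length $j$ end at a node, and each retains a fraction $\lambda^{2j}$ of the squared correlation with the labels. A random initialization has squared correlation about $1/n$, which should therefore grow to $e^{\lambda^2t}/n$. Our first theorem shows that no protocol with small states does much better.

**Theorem 1.** Let $B\ge\log_2n$. For every $B$-bit protocol and every time $t$, with probability at least $1-1/n$,
$$\mathrm{ov}^2\le C_\lambda\,\frac{B\log^5n}{n}\,e^{\lambda^2t}.$$

*Proof sketch.* If states contain names, some function of the state predicts the labels perfectly from the start. We therefore track a restricted family of tests. We pull the output function back through the state updates, and at each contact we replace the other incoming state by a constant number of samples. Each hop adds $O(B)$ bits to the description of a test, which permits a union bound. The samples make the contributions of the two endpoints nearly orthogonal. A contact therefore multiplies the squared correlation by at most about $1+\lambda^2$. (Full proof in Appendix A.)

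A node could still record its early contacts and try to interpret them once the communities have emerged. The next theorem shows that this does not improve the error exponent.

**Theorem 2.** Let $B=n^{o(1)}$ and $S=\lceil \frac c2 n\log n\rceil$, where $\lambda^{-2}\le c<\lambda^{-2}+I^{-1}$. For every $\delta>0$ and every $B$-bit protocol, whp
$$\mathrm{err}\ge n^{1-I(c-\lambda^{-2})-\delta}.$$

*Proof sketch.* We start shortly before time $\lambda^{-2}\log n$ and follow the nodes whose later partners remain almost evenly split between the communities. After a change of weights, their evolution does not depend on their own labels. Pulling the output back and applying the bound behind Theorem 1 shows that about half of their weight is misclassified. (Full proof in Appendix B.)

## 5 Optimal Message Passing in Event Graphs

The update in Observation 1 amplifies the all-ones vector faster than it amplifies $\sigma$. To cancel this, we run a second copy from the all-ones vector and compare ratios.

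Fix $c>\lambda^{-2}$ and $\delta>0$, and write
$$\ell=\log n,\qquad \delta_0=\tfrac16\min\{\delta,\,c-\lambda^{-2}\},\qquad t_j=(\lambda^{-2}+j\delta_0)\ell .$$
Let the step size $a(\cdot)$ equal $\lambda$ up to $t_1$, decrease linearly to $\ell^{-0.1}$ at $t_2$, and then stay constant. We round its values down to multiples of $2^{-\lceil2\log_2\ell\rceil}$.

Initially, $x_v$ is a standard Gaussian rounded to a multiple of $2^{-\lceil\log_2n\rceil}$, while $h_v=1$ and $T_v=b_v=y_v=y'_v=0$. At a contact, each endpoint $u$ with partner $v$ sets $\alpha=a(\max\{T_u,T_v\})$ and computes, from the old values,
$$
\begin{aligned}
x_u&\leftarrow x_u+\alpha x_v, & h_u&\leftarrow h_u+\alpha h_v,\\
T_u&\leftarrow \tfrac12(T_u+T_v)+1, & b_u&\leftarrow\operatorname{sgn}(x_uh_v-x_vh_u),\\
y_u&\leftarrow y_u+b_v\mathbf 1\{T_v\ge t_4\},\quad & y'_u&\leftarrow y'_u+\operatorname{sgn}(y_v)\mathbf 1\{T_v\ge t_5\}.
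\end{aligned}
$$
Here $\operatorname{sgn}0=0$. The output is $+1$ if $y'_v>0$ and $-1$ otherwise. Arithmetic is exact, and overflows may be handled arbitrarily.

**Theorem 3.** This protocol is timestamp-free. With $O(\log n\log\log n)$ bits per node and $S=\lceil\frac c2n\log n\rceil$ steps, it achieves whp
$$\mathrm{err}\le n^{1-I(c-\lambda^{-2})+\delta}.$$

*Proof sketch.* After a suitable multiple of $h$ is subtracted, $x$ becomes correlated with $\sigma$ by time $t_0$. Lowering the step size then removes almost all remaining noise. The decrease is slow enough that errors in the clocks $T_v$ are harmless. Comparisons within a community cancel, while those across communities are almost always correct. The first vote turns these bits into reliable opinions, and the second attains the exponent $I$. (Full proof in Appendix C.)

**Corollary 1.** For protocols with $n^{o(1)}$ bits, the sharp threshold for weak recovery is $t=\lambda^{-2}\log n$. The sharp threshold for exact recovery is $t=(\lambda^{-2}+I^{-1})\log n$. Both are attained by timestamp-free protocols.

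*Proof.* Theorems 1 and 2 give impossibility for every smaller constant. For every larger constant, apply Theorem 3 with $\delta$ small. ∎

**Comparison with the Time-Aggregated Graph.** Forgetting the order of the contacts gives a multigraph version of the block model with average degree $t$. The table compares the thresholds of that model [1, 15, 16] with ours.

| | Weak recovery | Exact recovery |
|---|---|---|
| Static block model | $\lambda^{-2}$ | $I^{-1}\log n$ |
| Protocols with $n^{o(1)}$ bits | $\lambda^{-2}\log n$ | $(\lambda^{-2}+I^{-1})\log n$ |

Weak recovery costs a factor $\log n$ more. For exact recovery, the factor tends to $3/2$ as $\lambda\to0$.

## 6 Conclusion

We determined how many contacts are needed to learn two communities when each contact updates only a small state at its endpoints. The weak recovery threshold is the time at which a weighted count of time-respecting paths reaches $n$. The offline error exponent applies only from then on. Identifiers, timestamps and a small shared memory change neither threshold.

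**Limitations and Open Issues.** We treat two equal communities with fixed $\lambda$, and the protocol is tuned using $n$ and $\lambda$. The lower bounds do not cover architectures that look up the current states of earlier neighbors. Some memory restriction is necessary for small $\lambda$, since nodes could otherwise flood the early contacts and run an offline algorithm. For $B=n^\gamma$, Theorem 1 gives the lower bound $(1-\gamma-o(1))\lambda^{-2}\log n$. We have not determined the threshold for $\gamma>0$.

## Appendix A: Growth of the Correlation

We prove Theorem 1. All bounds are uniform over deterministic protocols, so we fix the protocol's randomness. We include each node's name in its state, which then lies in a set $\mathcal X$ of size at most $4^B$.

Fixing the step, the role and the register gives a map $U:\mathcal X^2\to\mathcal X$ from a node's state and its partner's state to its new state, as in a memory module [18]. Let $\mathcal U$ be the set of these maps. For $S=O(n\log n)$ we have $\log|\mathcal U|=O(B)$. The maps $U^1,U^2$ that the two roles will use in the next step are determined by the past.

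Write $\mathbb E_s$ for expectation given the labels, the initial states and the first $s$ steps. Write $\langle\cdot\rangle_s$ for the average over two independent uniform nodes after $s$ steps. Inside such an average, $(\sigma,x)$ and $(\tau,y)$ denote the labels and states of the two nodes. For $f:\mathcal X\to\mathbb R$, let
$$\rho_s(f)=\frac{\langle\sigma f(x)\rangle_s^2}{\operatorname{Var}_sf(x)}\in[0,1],$$
where the variance is over a uniform node and $0/0=0$.

**Proposition A.1.** Fix a family $\mathcal F_0$ of functions with $\log|\mathcal F_0|=O(B\log n)$. With probability at least $1-1/n$,
$$\max_{f\in\mathcal F_0}\rho_S(f)=O\big(B\,e^{\lambda^2t}\log^5n/n\big).$$

Theorem 1 follows by taking the $2^B$ output functions, one for each value of the register. The proposition is trivial for $t>\lambda^{-2}\log n$, so we assume $t\le\lambda^{-2}\log n$.

### A.1 A single contact

Let $k=\lceil2/(1-\lambda)\rceil$ and $C_1=(12/(1-\lambda))^3$. For $G:\mathcal X^2\to\mathbb R$, a *sampled section* of $G$ is a function of the form
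$$\frac1k\sum_{l=1}^kG(\cdot,y_l)\quad\text{or}\quad\frac1k\sum_{l=1}^kG(y_l,\cdot),\qquad y_1,\dots,y_k\in\mathcal X.$$

**Lemma A.2.** Suppose every sampled section $f$ of $G$ has $\rho_s(f)\le a\le1$. Then for every $\gamma>0$,
$$\big\langle(1+\lambda\sigma\tau)(2\sigma G-\gamma G^2)\big\rangle_s\le\frac{(1+\lambda^2)(a+C_1a^{3/2})}{\gamma}.$$

*Proof.* The left side is at most $1/\gamma$, so we may assume $\sqrt a\le(1-\lambda)/12$. Take the orthogonal decomposition
$$G=G_0+G_1(x)+G_2(y)+G_{12}(x,y),$$
where $G_0$ is constant and each other term has mean zero in each of its arguments. Norms are $L^2$ norms under $\langle\cdot\rangle_s$.

Draw $y_1,\dots,y_k$ as the states of independent uniform nodes, and let $f=\frac1k\sum_lG(\cdot,y_l)$. Then
$$\mathbb E\langle\sigma f\rangle=\langle\sigma G\rangle,\qquad \mathbb E\operatorname{Var}f=\|G_1\|^2+\|G_{12}\|^2/k.$$
Jensen's inequality, and the same argument in the other variable, give
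$$\langle\sigma G\rangle^2\le a\big(\|G_1\|^2+\|G_{12}\|^2/k\big),\qquad \langle\tau G\rangle^2\le a\big(\|G_2\|^2+\|G_{12}\|^2/k\big).$$
Put $\Sigma^2=\|G\|^2-\lambda\|G_{12}\|^2\ge(1-\lambda)\|G\|^2$. Since $2/k\le1-\lambda$, Cauchy–Schwarz gives
$$\langle(1+\lambda\sigma\tau)\sigma G\rangle=\langle\sigma G\rangle+\lambda\langle\tau G\rangle\le\sqrt{(1+\lambda^2)a}\;\Sigma. \tag{1}$$

For the quadratic term, let $H=G_0+G_1+G_2$, so that $G^2-G_{12}^2=2HG-H^2$. The labels are balanced, so
$$|\langle\sigma\tau H^2\rangle|=2|\langle\sigma G\rangle\langle\tau G\rangle|\le2a\|G\|^2.$$
Each $G(x,\cdot)$ is itself a sampled section. Averaging over the second node first therefore gives $|\langle\sigma\tau(G_0+G_1)G\rangle|\le\sqrt a\|G\|^2$. Symmetrically, $|\langle\sigma\tau G_2G\rangle|\le\sqrt a\|G\|^2$. Hence
$$\langle(1+\lambda\sigma\tau)G^2\rangle\ge\Sigma^2-6\sqrt a\|G\|^2\ge\Big(1-\frac{6\sqrt a}{1-\lambda}\Big)\Sigma^2. \tag{2}$$
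Combine (1) and (2), maximize over $\Sigma$, and use $1/(1-r)\le1+2r$ for $0\le r\le1/2$. ∎

### A.2 Fluctuations

Let $\eta=\log^{-2}n$ and $\gamma=1-\eta(t+1)=1-O(1/\log n)$.

**Lemma A.3.** Fix $g:\mathcal X\to[-1,1]$, $r\le S$ and $L\ge1$. After $s$ steps, put $G^i=g\circ U^i$ and
$$\Gamma_s=\frac12\sum_{i=1}^2\big\langle(1+\lambda\sigma\tau)(2\sigma G^i-\gamma(G^i)^2)\big\rangle_s.$$
With probability at least $1-3e^{-L}$,
$$\langle2\sigma g-g^2\rangle_r\le\sum_{s<r}\varepsilon(1-\varepsilon)^{r-1-s}\,\Gamma_s+O\Big(\frac L{\eta n}\Big).$$

*Proof.* Define
$$\gamma_s=1-\eta\varepsilon(r-s),\qquad Y_s=\langle2\sigma g-\gamma_sg^2\rangle_s,\qquad v_s=\langle g^2\rangle_s+\frac12\sum_i\langle(1+\lambda\sigma\tau)(G^i)^2\rangle_s.$$
Each node is updated with probability $\varepsilon$. Since $\gamma_{s+1}=\gamma_s+\eta\varepsilon$ and $\gamma_{s+1}\ge\gamma+\eta$,
$$\mathbb E_sY_{s+1}\le(1-\varepsilon)Y_s+\varepsilon\Gamma_s-\tfrac12\eta\varepsilon v_s+O(\varepsilon/n). \tag{3}$$
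A step replaces two summands of the average. Thus $\xi_s=Y_{s+1}-\mathbb E_sY_{s+1}$ satisfies $|\xi_s|=O(1/n)$ and $\mathbb E_s\xi_s^2=O(v_s/n^2)$.

Let $w_s=(1-\varepsilon)^{r-1-s}$, and let $\mu$ be a sufficiently small constant times $\eta n$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb E_s\exp\big(\mu w_s(\xi_s-\tfrac12\eta\varepsilon v_s)\big)\le1.$$
So $\sum_sw_s(\xi_s-\frac12\eta\varepsilon v_s)\le L/\mu$ with probability at least $1-e^{-L}$.

It remains to bound $Y_0$. The initial states do not depend on the labels. Generate the labels by choosing a random perfect matching and giving each pair opposite random signs. Hoeffding's inequality then yields $\langle\sigma g\rangle_0^2\le4L\langle g^2\rangle_0/n$ with probability at least $1-2e^{-L}$. In that case $Y_0\le4L/(\gamma n)$. Unrolling (3) proves the lemma. ∎

### A.3 Pulling tests back through the state updates

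*Proof of Proposition A.1.* Let $Q$ clip a real number to $[-1,1]$ and round it down to a multiple of $1/n$. Define recursively
$$\mathcal G_j=\{Q(bf+b'):f\in\mathcal F_j,\ b,b'\in\mathbb R\},$$
$$\mathcal F_{j+1}=\{\text{sampled sections of }g\circ U:g\in\mathcal G_j,\ U\in\mathcal U\}.$$
These families are not random. For fixed $f$, the function $Q(bf+b')$ is determined by the position of $(b,b')$ in an arrangement of $O(n|\mathcal X|)$ lines. There are thus $O(n^2|\mathcal X|^2)$ such functions, and $\log|\mathcal G_j|=O(B(j+\log n))$.

By least squares, $\rho_r(f)=\max_{b,b'}\big(1-\langle(\sigma-bf-b')^2\rangle_r\big)$. Clipping cannot increase the squared error, and rounding changes it by at most $4/n$. Therefore
$$R_j(r):=\max_{f\in\mathcal F_j}\rho_r(f)\le\max_{g\in\mathcal G_j}\langle2\sigma g-g^2\rangle_r+4/n.$$

Let $\Psi(a)$ be the right side of Lemma A.2. It is increasing, with Lipschitz constant $\Lambda=O(1)$ on $[0,1]$. Choose $J=O(\log n)$ such that $(\Lambda t)^J/J!\le1/n$. Apply Lemma A.3 to all $r\le S$, $j<J$ and $g\in\mathcal G_j$, with $L$ a large multiple of $B\log n$. By a union bound and Lemma A.2, with probability at least $1-1/n$,
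$$R_j(r)\le\nu+\sum_{s<r}\varepsilon(1-\varepsilon)^{r-1-s}\,\Psi(R_{j+1}(s)) \tag{4}$$
for all these $r$ and $j$, where $\nu=\Theta(B\log^3n/n)$.

Put $\beta=(1+\lambda^2)(1+C_1/\log n)/\gamma-1=\lambda^2+O(1/\log n)$ and define
$$u(r)=\nu+(1+\beta)\sum_{s<r}\varepsilon(1-\varepsilon)^{r-1-s}u(s).$$
Then $u(r+1)=(1+\varepsilon\beta)u(r)+\varepsilon\nu$. So $u$ is increasing and $u(S)=O(\nu e^{\lambda^2t})$.

If $u(S)>\log^{-2}n$, then $R_0(S)\le1\le u(S)\log^2n$, as required. Otherwise $\Psi(u(s))\le(1+\beta)u(s)$ for all $s\le S$. By (4), the excess $e_j=(R_j-u)_+$ then satisfies $e_j(r)\le\Lambda\varepsilon\sum_{s<r}e_{j+1}(s)$. Since $e_J\le1$, we obtain $e_0(S)\le(\Lambda t)^J/J!\le1/n$. ∎

## Appendix B: The Error Exponent

We prove Theorem 2, keeping the conventions of Appendix A. We may assume $B\ge\log_2n$. We use Freedman's inequality [9] in the following form. If a martingale starts at zero and has increments bounded by $b$, then with probability at most $2e^{-L}$ its predictable variance is at most $v$ while its absolute value exceeds $\sqrt{2vL}+bL$.

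**Weights.** Choose a small constant $\delta'>0$ and a large constant integer $w$. Put
$$s_0=\Big\lfloor\frac{(1-\delta')\log n}{\lambda^2\varepsilon}\Big\rfloor,\qquad\kappa=\sqrt{1-\lambda^2}\cos\frac\pi{2w},\qquad z_s=n(1-\varepsilon+\varepsilon\kappa)^{s-s_0}.$$
Then $z_S=n^{\psi+o(1)}$, where $\psi=1-(1-\kappa)(c-(1-\delta')\lambda^{-2})$. We choose the constants so that $\psi>\max\{0,\,1-I(c-\lambda^{-2})-\delta\}$.

Let $d_v$ be the sum of the labels of the partners of $v$ after step $s_0$, frozen once it reaches $\pm w$. Set
$$\theta=\frac12\log\frac{1+\lambda}{1-\lambda},\qquad\varphi(d)=\cos\frac{\pi d}{2w},\qquad\omega_v=e^{-\theta\sigma_vd_v}\varphi(d_v).$$
The weights $\omega_v$ are nonnegative and bounded, and a contact multiplies a weight by at most a constant. With $X_v$ the state of $v$, and $f$ taking values in $[-1,1]$, define
$$Z_s=\sum_v\omega_v,\qquad W_s(f)=\sum_v\sigma_v\omega_vf(X_v,d_v).$$

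**Drift.** For $U\in\mathcal U$ and $y_+,y_-\in\mathcal X$, define the pullback
$$f'(x,d)=\sum_{\tau=\pm1}\frac{\varphi(d+\tau)}{2\cos(\pi/2w)\,\varphi(d)}\,f\big(U(x,y_\tau),d+\tau\big)$$
for $|d|<w$, and $f'(x,\pm w)=0$. The two coefficients are nonnegative and sum to one, so $|f'|\le1$. For all signs $\sigma,\tau$ we have $(1+\lambda\sigma\tau)e^{-\theta\sigma\tau}=\sqrt{1-\lambda^2}$. Hence
$$
\begin{aligned}
\mathbb E_sZ_{s+1}&=(1-\varepsilon)Z_s+\varepsilon\kappa Z_s+O(\varepsilon Z_s/n),\\
\mathbb E_sW_{s+1}(f)&=(1-\varepsilon)W_s(f)+\varepsilon\kappa\,\mathbb E'W_s(f')+O(\varepsilon Z_s/n).
\end{aligned}\tag{5}
$$
Here $\mathbb E'$ averages over $U\in\{U^1,U^2\}$ and over the state $y_\tau$ of a uniform node of community $\tau$.

Let $\mathcal H_0$ consist of the $2^B$ output functions, and let $\mathcal H_{j+1}$ consist of all pullbacks of members of $\mathcal H_j$. Choose $J=O(\log n)$ with $t^J/J!\le n^{-2}$. The union of $\mathcal H_0,\dots,\mathcal H_J$ has size $\exp(O(B\log n))$. Proposition A.1 at step $s_0$ shows that whp $|W_{s_0}(f)|\le n^{1-\delta'/3}$ for all its members.

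**Fluctuations.** By (5) and the maximal inequality for nonnegative supermartingales, whp $Z_s\le z_s\log n$ for all $s_0\le s\le S$. The centered increments $\xi_s$ of $Z$ and of $W(f)$ are $O(1)$ and have conditional variance $O(\varepsilon Z_s)$.

Since $(1-\varepsilon)^{r-s}z_s\le z_r$, on this event the sum $\sum_{s_0\le s<r}(1-\varepsilon)^{r-1-s}\xi_s$ has predictable variance $O(z_r\log n)$. Apply Freedman's inequality with $L=\Theta(B\log n)=n^{o(1)}$. Whp all these sums are at most $n^{-\psi/3}z_r$ in absolute value, for all $r$ and all our functions. The error terms in (5) contribute $O(z_r\log^2n/n)$.

**Iteration.** Define the positive operator
$$(\mathcal KM)(r)=\sum_{s_0\le s<r}\varepsilon\kappa(1-\varepsilon)^{r-1-s}M(s).$$
We have $z_r=n(1-\varepsilon)^{r-s_0}+(\mathcal Kz)(r)$, so $\mathcal Kz\le z$. Also $\mathcal K^J1\le t^J/J!\le n^{-2}$.

Let $M_j(r)=\max_{f\in\mathcal H_j}|W_r(f)|$. Unrolling (5) shows that whp, for some $\nu=n^{-\Omega(1)}$ and all $j<J$,
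$$M_j\le\nu z+\mathcal KM_{j+1},\qquad|Z-z|\le\nu z+\mathcal K|Z-z|.$$
Both $M_J$ and $|Z-z|$ are $O(n)$. Iterating $J$ times gives $M_0(S)=o(z_S)$ and $Z_S=(1+o(1))z_S$.

Let $f$ be the output function actually used. For either sign $\chi$, the nodes with $\hat\sigma_v\ne\chi\sigma_v$ have total weight $(Z_S-\chi W_S(f))/2\ge z_S/3$. The weights are bounded, so $\mathrm{err}=\Omega(z_S)$. ∎

## Appendix C: Analysis of the Protocol

We prove Theorem 3. We analyze the protocol with unbounded precision and check that whp nothing overflows. The symbol $\Delta$ denotes the change in one step, and $(u,v)$ is the next contact.

We repeatedly use a consequence of optional stopping and Markov's inequality:

$(*)$ A nonnegative process that starts at $X_0$ and has drift at most $d\ge0$ per step reaches level $K$ within $S$ steps with probability at most $(X_0+Sd)/K$.

### C.1 Clocks and weights

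After $s$ steps the mean of the clocks is exactly $\varepsilon s$. With Euclidean norms, put
$$D_v=T_v-\varepsilon s,\qquad V=\frac{\|D\|^2}n,\qquad p=\frac h{\sum_vh_v},\qquad q=\|p\|^2,$$
$$\bar\alpha=a(\varepsilon s),\qquad\zeta^2=\frac1n\sum_v(a(T_v)-\bar\alpha)^2.$$
Since $\alpha=\min\{a(T_u),a(T_v)\}$,
$$\mathbb E_s(\alpha-\bar\alpha)^2\le2\zeta^2,\qquad\mathbb E_s[\alpha^2\mid u],\ \mathbb E_s[\alpha^2\mid v]\le\bar\alpha^2+O(\zeta). \tag{6}$$

Call a configuration *regular* if it satisfies the following conditions, where $C_2$ is a large constant.

1. Every path in the event graph has at most $C_2\ell$ contacts.
2. $V\le3/(1-\lambda)$.
3. $\max_vD_v<\delta_0\ell$.
4. $nq\le\ell^{1.1}$.

Condition 2 implies $\zeta=O(1/\ell)$. Condition 3 implies $\zeta=0$ up to time $t_0$.

**Lemma C.1.** Whp all configurations up to step $S$ are regular.

*Proof.* We treat the conditions in order. For each, we stop the process when it or an earlier condition fails.

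*Condition 1.* Let $L_v$ be the largest number of contacts on a path ending in a contact of $v$. A step increases $\sum_v2^{L_v}$ by at most $3(2^{L_u}+2^{L_v})$. The expectation of this sum is thus at most $ne^{3t}$, and Markov's inequality applies.

*Condition 2.* We have
$$n\Delta V=-\tfrac12(T_u-T_v)^2+2(D_u+D_v)+2-4/n,$$
so $n\mathbb E_s\Delta V\le2-(1-\lambda)V$. Since $T_v\le L_v$, the increments are $O(\ell^2/n)$. By Doob's $L^2$ inequality, the martingale part of $V$ is whp $o(1)$ throughout. The drift is nonpositive above $2/(1-\lambda)$, so $V\le2/(1-\lambda)+o(1)$ throughout.

*Condition 3.* Let $\vartheta=2/\delta_0$ and $\Phi=\frac1n\sum_ve^{\vartheta D_v}$. For any $K>0$, splitting the sum at $D_v=K$ and using Cauchy–Schwarz and Chebyshev gives
$$\mathbb E_s\Delta\Phi\le\varepsilon\Big(-\Phi+3e^\vartheta\Big(\frac1n\sum_ve^{\vartheta D_v/2}\Big)^2\Big)\le\varepsilon\Big(-\Phi+6e^\vartheta\Big(e^{\vartheta K}+\frac{V\Phi}{K^2}\Big)\Big).$$
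For a large constant $K$, this is at most $O(\varepsilon)$. Failure of the condition implies $\Phi\ge n$, so $(*)$ applies.

*Condition 4.* Let $A=\mathrm{Id}+\alpha(e_ue_v^\top+e_ve_u^\top)$ and $r=p_u+p_v$. The new normalized weights are $p^+=Ap/(1+\alpha r)$. Therefore
$$\Delta q\le q(-2\alpha r+3r^2)+\alpha^2(p_u^2+p_v^2)+4p_up_v.$$
By (6),
$$\mathbb E_s\Delta q\le\varepsilon q\big(-2\bar\alpha+\bar\alpha^2+O(\zeta\sqrt{nq}+q)\big)+12/n^2.$$
The bracket is negative, because $\ell^{-0.1}/2\le\bar\alpha\le1$ and the error is $O(\ell^{-0.45})$. Apply $(*)$ to $nq$, which starts at $1$. ∎

Under condition 1, and if all initial values are at most $\ell$ in absolute value, every stored number is a dyadic rational with $O(\ell\log\ell)$ bits. This proves the memory bound.

### C.2 The centered vector

Define
$$z=x-\Big(\sum_vx_v\Big)p,\qquad m=\sigma\cdot z,\qquad N=\|z\|^2.$$
Then $\sum_vz_v=0$ and $x_uh_v-x_vh_u=z_uh_v-z_vh_u$. Regularity does not depend on $x$.

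**Lemma C.2.** In a regular configuration, for any real vector $x$, we have $|\Delta m|\le4\sqrt N$, $\mathbb E_s(\Delta m)^2=O(\varepsilon N)$ and $\mathbb E_s|\Delta N|=O(\varepsilon\ell N)$. Moreover,
$$\mathbb E_s\Delta m=\varepsilon\bar\alpha\lambda m+O\big(\varepsilon\sqrt N(\zeta\sqrt n+n^{-1/3})\big),$$
$$\mathbb E_s\Delta N\le\varepsilon\Big(\bar\alpha^2N+2\bar\alpha\lambda\frac{m^2}n+O\big(N(\zeta\ell^{0.55}+n^{-1/3})\big)\Big).$$

*Proof.* The new centered vector is $Az-\alpha(z_u+z_v)p^+$. Write $Z=|z_u|+|z_v|$. We use
$$\mathbb E_s(z_u+z_v)=0,\qquad\mathbb E_sZ^2\le4N/n,\qquad\mathbb E_sr^2\le4q/n,\qquad\sqrt q\le n^{-1/3}.$$

First,
$$\Delta m=\alpha(\sigma_uz_v+\sigma_vz_u)-\alpha(z_u+z_v)\,\sigma\cdot p^+,$$
so $|\Delta m|\le2Z$. Replacing $\alpha$ by $\bar\alpha$ changes the expectation by $O(\zeta\sqrt{N/n})$. Since $\|p^+-p\|_1\le2r$, replacing $p^+$ by $p$ changes it by $O(\sqrt{Nq}/n)$. After these replacements the second term has mean zero. For the first, $\mathbb E_s\sigma_uz_v=(\lambda+O(1/n))m/n$. This proves the claims about $m$.

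Next,
$$\Delta N=\alpha^2(z_u^2+z_v^2)+4\alpha z_uz_v-2\alpha(z_u+z_v)\,Az\cdot p^++\alpha^2(z_u+z_v)^2\|p^+\|^2.$$
As $\|A\|\le2$, we have $|\Delta N|=O(Z^2+Z\sqrt{Nq})$, which gives the bound on $\mathbb E_s|\Delta N|$.

By (6), the first term has mean at most $\varepsilon(\bar\alpha^2+O(\zeta))N$. For the second term,
$$\mathbb E_sz_uz_v=\frac{\lambda m^2-(1+\lambda)N}{n(n-1-\lambda)},$$
and replacing $\alpha$ by $\bar\alpha$ costs $O(\zeta N/n)$. For the third term,
$$Az\cdot p^+=z\cdot p+O\big(r(Z+\sqrt{Nq})\big),\qquad|z\cdot p|\le\sqrt{Nq},$$
so its mean is $O(\varepsilon N(\zeta\sqrt{nq}+\sqrt q))$. The last term has mean $O(\varepsilon Nq)$. ∎

### C.3 Amplification

Let $s_0=\lfloor t_0/\varepsilon\rfloor$. Let $R=nN/m^2\ge1$ be the inverse squared correlation of $z$ with $\sigma$.

**Lemma C.3.** Whp $R_{s_0}\le\ell$.

*Proof.* Up to step $s_0$, regular configurations have $\zeta=0$ and $\bar\alpha=\lambda-O(\ell^{-2})$. For the moment bounds, set $z$ to zero after the first irregular configuration. With $P=m^2/n$, Lemma C.2 gives
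$$\mathbb E_s\Delta P\le\varepsilon\big((2\lambda^2+O(n^{-1/3}))P+O(N/n)\big),$$
$$\mathbb E_s\Delta N\le\varepsilon\big((\lambda^2+O(n^{-1/3}))N+2\lambda^2P\big).$$
For a large constant $K$, the mean of $P+KN/n$ thus grows by a factor of at most $1+\varepsilon(2\lambda^2+O(n^{-1/3}))$ per step. Substituting this into the second inequality yields
$$\mathbb EN_s=O\big(e^{\lambda^2\varepsilon s}\,\mathbb EN_0+e^{2\lambda^2\varepsilon s}\,\mathbb E(P_0+N_0/n)\big). \tag{7}$$
The actual initialization has $\mathbb EN_0=O(n)$ and $\mathbb EP_0=O(1)$. Hence whp $N_{s_0}\le n^2\ell^{1/2}$.

To bound $|m|$ from below, first consider the hypothetical initialization $x=\sigma$. Then (7) gives $\mathbb EN_s=O(ne^{2\lambda^2\varepsilon s})$. The process $m_s/(1+\varepsilon\bar\alpha\lambda)^s$, stopped at the first irregular configuration, starts at $n$. By Lemma C.2, its total drift has expected absolute value $O(\ell n^{1/6})$, and its martingale part has variance $O(n\ell)$. So for this initialization, whp $m_{s_0}=(1+o(1))n^2$.

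In general $m_{s_0}=g\cdot x(0)$, where the vector $g$ depends only on labels and contacts. We have just shown that whp $\|g\|\ge|g\cdot\sigma|/\sqrt n\ge n^{3/2}/2$. The actual $x(0)$ is independent of $g$. Given $g$, the product $g\cdot x(0)$ is Gaussian with standard deviation $\|g\|$, up to a rounding error of at most $\|g\|/\sqrt n$. Thus whp $m_{s_0}^2\ge n^3\ell^{-1/2}$, and $R_{s_0}\le\ell$. ∎

Let $\chi\in\{\pm1\}$ be the sign of $m_{s_0}$. Let $f_s$ be the fraction of nodes with $\chi\sigma_vz_v\le0$ after $s$ steps.

**Lemma C.4.** Uniformly for $t_3\le\varepsilon s\le t$, we have $\mathbb Ef_s=o(1)$.

*Proof.* Start at step $s_0$ on the event $R_{s_0}\le\ell$. Stop when the configuration is irregular or $R>\ell^{1.1}$. Until then $|\Delta m/m|\le4\sqrt{R/n}\le n^{-1/3}$. So $m$ keeps the sign $\chi$, and
$$\frac{\Delta R}R=\frac{\Delta N}N-\frac{2\Delta m}m+O\Big(\frac{(\Delta m)^2}{m^2}+n^{-1/3}\frac{|\Delta N|}N\Big).$$
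Lemma C.2 with $\zeta=O(1/\ell)$ gives
$$\mathbb E_s\Delta R\le\varepsilon\Big(2\bar\alpha\lambda-\big(2\bar\alpha\lambda-\bar\alpha^2-O(\ell^{-0.45})\big)R\Big). \tag{8}$$
Since $\ell^{-0.1}/2\le\bar\alpha\le\lambda$, this is at most $2\varepsilon$. By $(*)$ and Lemma C.1, whp we never stop.

After time $t_2$, the value $\bar\alpha=\Theta(\ell^{-0.1})$ is constant, and the inner bracket in (8) is $2\bar\alpha\lambda(1-o(1))$. Iterating (8) shows that, from time $t_3$ on,
$$\mathbb E[R_s;\text{ not stopped}]\le1+o(1)+O(\ell^{1.1})e^{-\Omega(\ell^{0.9})}=1+o(1).$$
Finally, $\|z-(m/n)\sigma\|^2=(R-1)m^2/n$. Before stopping, each node counted by $f_s$ contributes at least $m^2/n^2$ to this sum. Hence $f_s\le R_s-1$. ∎

### C.4 Voting

**Comparison bits.** Let $\beta_s^\tau$ be the mean of $b$ over community $\tau$. The two bits created by a contact within a community sum to zero. A contact across communities has probability $(1-\lambda)/2+O(1/n)$. It gives each endpoint $v$ the bit $\chi\sigma_v$, unless one of the endpoints is counted by $f_s$. Thus, for $s\ge s_0$,
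$$\mathbb E_s\beta_{s+1}^\tau=(1-\varepsilon)\beta_s^\tau+\varepsilon\Big(\chi\tau\frac{1-\lambda}2+O(f_s+1/n)\Big).$$
Unroll this from time $t_3$. The discounted martingale term has variance $O(1/n)$. By Lemma C.4,
$$\mathbb E\Big|\beta_s^\tau-\chi\tau\frac{1-\lambda}2\Big|=o(1)\qquad\text{uniformly for }t_4\le\varepsilon s\le t. \tag{9}$$

**Clock errors.** For $j\in\{4,5\}$, let $g_{j,s}$ be the fraction of nodes with $\mathbf 1\{T_v\ge t_j\}\ne\mathbf 1\{\varepsilon s\ge t_j\}$. Chebyshev's inequality gives $g_{j,s}\le\min\{1,V/(\varepsilon s-t_j)^2\}$. So $\sum_s\varepsilon g_{j,s}=O(1)$ when all configurations are regular, and in any case it is $O(\ell)$. Therefore
$$\mathbb E\sum_s\varepsilon g_{j,s}=o(\ell). \tag{10}$$

**First vote.** By (9) and (10), every node $v$ satisfies
$$\mathbb E_s\Delta y_v=\varepsilon\Big(\chi\sigma_v\frac{\lambda(1-\lambda)}2\mathbf 1\{\varepsilon s\ge t_4\}+e_s\Big),\qquad\mathbb E\sum_s\varepsilon|e_s|=o(\ell).$$
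The martingale part of $y_v$ has variance $O(\ell)$, while $t_5-t_4=\delta_0\ell$. From time $t_5$ on, we thus have $\Pr(\operatorname{sgn}y_v\ne\chi\sigma_v)=o(1)$, uniformly in the node and the step.

**Second vote.** Let $f'_s$ be the fraction of nodes with
$$\operatorname{sgn}(y_v)\mathbf 1\{T_v\ge t_5\}\ne\chi\sigma_v\mathbf 1\{\varepsilon s\ge t_5\}.$$
By the previous paragraph, (10) and Markov's inequality, whp $\sum_s\varepsilon f'_s=o(\ell)$.

With $\theta=\frac12\log\frac{1+\lambda}{1-\lambda}$, put $M_s=\sum_v\exp(-\theta\chi\sigma_vy'_v)$ for $s\ge s_0$. By condition 3, whp $M_{s_0}=n$. Since $\frac{1+\lambda}2e^{-\theta}+\frac{1-\lambda}2e^\theta=1-I$,
$$\mathbb E_sM_{s+1}\le M_s\exp\Big(\varepsilon\big(-I\,\mathbf 1\{\varepsilon s\ge t_5\}+O(f'_s+1/n)\big)\Big).$$
Dividing $M_s$ by the product of these predictable factors gives a nonnegative supermartingale. By Markov's inequality, whp $M_S\le n^{1+o(1)}e^{-I(t-t_5)}$.

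Every node with $\hat\sigma_v\ne\chi\sigma_v$ contributes at least $1$ to $M_S$. Hence whp
$$\mathrm{err}\le n^{1-I(c-\lambda^{-2})+5\delta_0+o(1)}\le n^{1-I(c-\lambda^{-2})+\delta}.\qquad∎$$
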